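\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Topt}{T_{\mathrm{opt}}}

\begin{document}
\title{Degree-Based Versus Omniscient Seeding for Maximizing Information Dissemination in Configuration Model Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a campaigner loses by knowing only the degrees of the nodes in a social network. Information spreads as a stochastic Susceptible-Infected epidemic on a supercritical configuration model with $N$ nodes and i.i.d.\ degrees, and $B=o(N)$ seeds are chosen to maximize the number of informed nodes at a deadline. The benchmark is an omniscient campaigner, who knows every edge and every future transmission delay. For power law tails with any exponent $\alpha>2$, and for a class of regular tails between power law and exponential, we prove that seeding the $B$ nodes of highest degree comes within $o(N)$ nodes of the omniscient optimum, simultaneously for all deadlines. This fails for every degree distribution with a finite exponential moment. In that case we determine the omniscient spreading time up to a vanishing error: each omniscient seed is worth $\log(N/B)/s_*$ units of degree, for an explicit constant $s_*$. For Poisson or bounded degrees, every degree-based rule loses nearly the whole giant component at suitable deadlines. For Poisson degrees, inspecting the neighbors of $o(N)$ nodes already saves an arbitrarily large amount of time. No mean field approximation is used.
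\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} political party or a company that wants to spread a message before a deadline seldom has a map of the social network. It can usually estimate how many contacts each person has. Whether this is enough decides whether it pays to collect network data and to run an influence maximization algorithm on it.

Kandhway and Kuri \cite{kk} designed campaigns that use degrees alone. They modeled information diffusion as a Susceptible-Infected (SI) epidemic on a configuration model network, and optimized seeds and recruitment over degree classes in a mean field model. With a small seed budget on a scale-free network, their solution seeds the highest degrees. On an Erd\H os-R\'enyi network they found little to gain from choosing seeds. In a sequel \cite{kk2} they asked how degree compares with centralities that need the whole network, and observed numerically that it does well. Such comparisons cannot show how far degree-based campaigns are from the \emph{best possible} campaign.

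We answer this question for the stochastic epidemic and a sublinear seed budget. We compare with the strongest competitor, one that sees the network and all future randomness, and has unlimited computing power. The answer is decided by the tail of the degree distribution. Among the distributions that we treat, ranking by degree is asymptotically optimal exactly when the tail is heavier than exponential.

\subsection{Related Work and Our Contribution}

Seed selection on a known network is NP-hard, and the greedy algorithm achieves a $1-1/e$ approximation \cite{kkt}, also in continuous time \cite{gs}. The work in \cite{eckles} bounds the number of network queries needed for such guarantees. Non-backtracking centrality has been proposed as an improvement on degree for identifying good spreaders \cite{rc}. Banerjee et al.\ \cite{banerjee} proved that random recruitment is optimal up to logarithmic factors on rings, grids and random geometric graphs.

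The closest work is by Akbarpour, Malladi and Saberi \cite{ams}, from whom we take the omniscient benchmark. Their main results show that random seeding with a few extra seeds can match it in final cascade size. We allow no extra seeds and require optimality at every deadline. When degrees have finite variance, this means comparing the early growth of two epidemics to within a factor $1+o(1)$.

For seeds chosen independently of the edges, the epidemic is well understood. Its curve follows the equations of Volz \cite{volz}, as proved in \cite{jlw}. Typical passage times, including the explosive case $2<\alpha<3$, were found in \cite{bhh}, and the longest passage times in \cite{al}. We use the construction by exponential marks from \cite{jl,jlw} and the classical backward equation for Markov branching processes \cite{an}. Our formulas for a single degree-based seed set are of the kind obtained in these works. The new difficulty is to control all $\binom NB$ seed sets at once, including those tailored to the realization.

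The \textbf{\emph{main contributions}} are as follows. For power law and regular intermediate tails, we prove that highest degree seeding matches omniscient seeding (Theorem \ref{thm:heavy}). For all light tails, we find the omniscient spreading time with its exact constant, and show that no degree-based rule attains it (Theorem \ref{thm:light}). For Poisson degrees, we show that knowledge of edges alone already gives an unbounded advantage (Theorem \ref{thm:er}). We know of no earlier result that identifies the optimum at every deadline on these networks.

\section{System Model and Problem Formulation}

\subsection{SI Epidemic on a Configuration Model Network}

The degrees $D_1,\dots,D_N$ are independent copies of a random variable $D$, with $p_k=\PP(D=k)$ and mean $\bar k\in(0,\infty)$. Node $v$ has $D_v$ half edges, and the $\ell=\sum_vD_v$ half edges are paired uniformly at random. Loops and multiple edges are kept. If the sum is odd we first increase $D_N$ by one, which affects no estimate below. The \emph{volume} of a set of nodes is $\vol(S)=\sum_{v\in S}D_v$.

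Let $q_k=(k+1)p_{k+1}/\bar k$ be the excess degree distribution, and put
\[
\lambda=\sum_k(k-1)q_k,\qquad G(\theta)=\sum_kp_k\theta^k,\qquad f(\theta)=\sum_kq_k\theta^k,\qquad f_N(\theta)=\frac1\ell\sum_vD_v\theta^{D_v-1}.
\]

\begin{assumption}
The network is supercritical, that is, $\lambda\in(0,\infty]$. The degree distribution does not depend on $N$ and belongs to one of three classes.
\begin{itemize}
\item \emph{Power law (PL):} $ck^{1-\alpha}\le\PP(D>k)\le Ck^{1-\alpha}$ for all $k\ge1$, where $\alpha>2$ and $c,C>0$.
\item \emph{Intermediate (IM):} $H(k)=-\log\PP(D>k)$ satisfies $H(k)/\log k\to\infty$, and $H(k)/k$ is eventually non-increasing with limit $0$.
\item \emph{Light tail (LT):} $r=\sup\{s:\E e^{sD}<\infty\}$ lies in $(0,\infty]$.
\end{itemize}
\end{assumption}

We call (PL) and (IM) the \emph{heavy} cases. Class (IM) contains discretized lognormal and stretched exponential distributions. Class (LT) contains geometric, Poisson and all bounded distributions. We have $\lambda=\infty$ exactly under (PL) with $\alpha\le3$.

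Let $\theta_*$ be the smallest fixed point of $f$ in $[0,1]$. The giant component contains a fraction $\zeta=1-G(\theta_*)$ of the nodes. For $y\in(0,\zeta)$, define $\theta_y\in(\theta_*,1)$ by $1-G(\theta_y)=y$.

An infected (informed) node passes the message along each edge at rate $\beta(t)$ and never recovers. Measuring time by $\int_0^t\beta$, we may take $\beta\equiv1$. Equivalently, the edges have independent exponential lengths of mean one, and the set $I_t(S)$ informed by time $t$ consists of the nodes within distance $t$ of the seed set $S$. This defines the epidemics of all seed sets on one probability space.

\subsection{The Seeding Problem}

For a deadline $T$ and a seed budget $B$, the problem is
\begin{equation}\label{eq:prob}
\underset{|S|=B}{\text{maximize}}\quad |I_T(S)|.
\end{equation}
Throughout, $B=B(N)$ is any sequence with $1\le B=o(N)$, and $L=\log(N/B)\to\infty$.

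\begin{definition}
The \emph{omniscient} campaigner solves (\ref{eq:prob}) after seeing all edges and their lengths. A seed set is \emph{degree-based} if it is chosen using only the degrees and independent randomness. We write $S^*$ for the $B$ nodes of highest degree, with ties broken by label, and $V^*=\vol(S^*)$.
\end{definition}

Consider any campaign that directly recruits at most $B$ nodes, at any times and with any feedback. It informs no more nodes than it would by recruiting the same nodes at time $0$. Hence (\ref{eq:prob}) bounds all such campaigns.

The times needed to reach a fraction $y$ of the population are
\[
T_S(y)=\inf\{t:|I_t(S)|\ge yN\},\qquad \Topt(y)=\min_{|S|=B}T_S(y).
\]
We write w.h.p.\ for ``with probability tending to one'', and $o_P(1)$ for a term tending to zero in probability.

\section{Analysis and Solution}

\subsection{Heavy Tails}

For $V>0$, define the following quantity, which depends only on the degrees:
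\begin{equation}\label{eq:calT}
\mathcal T(y,V)=\int_{\theta_y}^1\frac{d\theta}{\theta-f_N(\theta)+V/(\ell\theta)}.
\end{equation}

\begin{thm}\label{thm:heavy}
Assume (PL) or (IM), $\lambda>0$ and $1\le B=o(N)$. Then
\begin{equation}\label{eq:main}
\sup_{T\ge0}\ \frac1N\Big(\max_{|S|=B}|I_T(S)|-|I_T(S^*)|\Big)\longrightarrow0\quad\text{in probability.}
\end{equation}
Moreover, for every $y\in(0,\zeta)$, both $\Topt(y)$ and $T_{S^*}(y)$ equal $\mathcal T(y,V^*)+o_P(1)$.
\end{thm}
\begin{proof}
In Appendix \ref{app:heavy}.
\end{proof}

\textbf{Remark:} The omniscient set in (\ref{eq:main}) may change with the deadline, while $S^*$ does not. Since the theorem holds for every sequence $B=o(N)$, it also covers small linear budgets in the following sense. For each $\varepsilon>0$ there is $\rho>0$ such that, for large $N$ and any $B\le\rho N$, the left side of (\ref{eq:main}) is at most $\varepsilon$ with probability at least $1-\varepsilon$.

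\subsection{Light Tails}

Under (LT), put $\psi(h)=\sum_kq_ke^{h(k-1)}-1$ and
\begin{align}
s_*&=\lim_{\sigma\downarrow0}\ \sigma\exp\Big(\lambda\int_\sigma^r\frac{dh}{\psi(h)}\Big),\label{eq:sstar}\\
c_y&=\frac1\lambda\log\big(\lambda\bar k(1-\theta_y)\big)+\int_{\theta_y}^1\Big(\frac1{\theta-f(\theta)}-\frac1{\lambda(1-\theta)}\Big)d\theta.\nonumber
\end{align}

\begin{thm}\label{thm:light}
Assume (LT), $\lambda>0$ and $1\le B=o(N)$. Then $0<s_*<r$, and the following hold.

(i) For every $y\in(0,\zeta)$,
\[
\Topt(y)=\frac1\lambda\log\frac{s_*N}{BL}+c_y+o_P(1).
\]

(ii) If $S$ is degree-based, $|S|=o(N)$ and $\vol(S)\to\infty$, then for every $y\in(0,\zeta)$,
\[
T_S(y)=\frac1\lambda\log\frac{N}{\vol(S)}+c_y+o_P(1).
\]

(iii) There are $\delta>0$ and deterministic deadlines $T_N$ such that every degree-based set $S_0$ of $B$ seeds satisfies, w.h.p.,
\[
\max_{|S|=B}|I_{T_N}(S)|-|I_{T_N}(S_0)|\ge\delta N.
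\]
If $r=\infty$, then $\delta$ can be any number in $(0,\zeta)$.
\end{thm}
\begin{proof}
In Appendix \ref{app:light}.
\end{proof}

\textbf{Remark:} The two theorems have a common explanation. There are about $e^{BL}$ seed sets. By searching among them for lucky neighborhoods, the omniscient campaigner gains the equivalent of a volume of order $BL$. With a heavy tail, $V^*\gg BL$ and this gain is negligible. One must still rule out seeds that lie close to several hubs. With a light tail, the gain exceeds $V^*$. In both cases, once the epidemic has outgrown these scales, it evolves in the same way for all seed sets simultaneously (Lemma \ref{lem:bulk}).

\section{Results for Scale-Free, Regular and Erd\H os-R\'enyi Networks}

Theorem \ref{thm:heavy} applies to supercritical scale-free networks with $p_k\propto k^{-\alpha}$ for $k\ge K_{\min}$ and $\alpha>2$. It is important that the degrees have no fixed upper cutoff. A distribution truncated at a constant, as in the computations of \cite{kk}, falls under Theorem \ref{thm:light} as $N\to\infty$.

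On $d$-regular networks with $d\ge3$ we have $\psi(h)=e^{(d-2)h}-1$, and (\ref{eq:sstar}) gives $s_*=1/(d-2)$. So $B$ omniscient seeds are as fast as $(1-2/d)BL$ random ones.

As in \cite{kk}, by an Erd\H os-R\'enyi network we mean the configuration model with Poisson degrees. Here $\lambda=\bar k-1$ and $r=\infty$.

\begin{thm}\label{thm:er}
Let the degrees be Poisson with mean $\bar k>1$, let $1\le B=o(N)$, and let $y\in(0,\zeta)$.

(i) $T_{S^*}(y)-\Topt(y)=\lambda^{-1}\log\big((\log L)/s_*\big)+o_P(1)$. The $\lceil B(\log L)/s_*\rceil$ nodes of highest degree reach the fraction $y$ at time $\Topt(y)+o_P(1)$.

(ii) For every constant $\Delta$ there is a rule that selects a set $S$ of $B$ seeds, using only the degrees and the neighbor lists of $o(N)$ nodes, such that $T_S(y)\le T_{S^*}(y)-\Delta$ w.h.p.
\end{thm}
\begin{proof}
In Appendix \ref{app:er}.
\end{proof}

\textbf{Remark:} The rule in (ii) does not see edge lengths. Thus the failure of degree ranking on these networks is not caused only by the benchmark's knowledge of the future.

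\section{Conclusion}

We have compared degree-based and omniscient seeding of SI epidemics on configuration model networks, for sublinear seed budgets. For power law and regular intermediate tails, no information beyond the degrees increases the limiting fraction informed at any deadline. For light tails it does, and we found the exact value of complete information. Detailed knowledge therefore matters most, in the limit, on the networks that look most homogeneous.

The results are asymptotic, and the advantage in Theorem \ref{thm:er}(i) grows very slowly. We have not treated large linear budgets, convex recruitment costs, irregular heavy tails or clustered networks.

\appendices

\section{Preliminaries}\label{app:pre}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the degree distribution and on $y$. They may change from line to line. Step indices are rounded up.

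We argue conditionally on the degrees. Lemma \ref{lem:deg} and the laws of large numbers for the degrees hold w.h.p. Since convergence in probability can be checked along subsequences, we treat them as holding for all large $N$. In particular, $|S|=o(N)$ implies $\vol(S)=o(N)$, and also $\sum_{v\in S}D_v^2=o(N)$ when $\lambda<\infty$.

We often use $\binom NB\le e^{B(L+1)}$ and $\ell\le CN\le Ce^{BL}$. We also use Bernstein's inequality: for independent exponentials $E_j$ of mean one and weights $w_j\ge0$,
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\sum_jw_j(E_j-1)\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sum_jw_j^2},\frac u{\max_jw_j}\Big\}\Big).
\end{equation}

\subsection{The Degrees}

Let $\kappa$ be the $B$th largest degree. In the heavy cases put $D'_v=\min(D_v,\kappa)$, so that $\sum_v(D_v-D_v')=V^*-B\kappa$. Under (LT) put $D'_v=D_v$. The scale of the initial phase of the epidemic is
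\[
U=\begin{cases}V^*L&\text{if }\lambda=\infty,\\ V^*&\text{in the heavy cases with }\lambda<\infty,\\ BL&\text{under (LT).}\end{cases}
\]

\begin{lemma}\label{lem:deg}
The following hold w.h.p.

(a) $V^*+BL\le CU$ and $U\le Ne^{-cL}$. In the heavy cases $L=o(\kappa)$, so $BL=o(V^*)$. Under (PL), $\kappa\ge e^{L/\alpha}$.

(b) If $\lambda<\infty$, there are constants $a>0$ and $b\in(0,1]$ such that
\begin{equation}\label{eq:mom}
\sum_v(1+D_v)^{2+b}e^{s_0D'_v}\le CN,
\end{equation}
where $s_0=aL/\kappa$ in the heavy cases and $s_0=a$ under (LT). Under (PL), $a$ depends only on $\alpha$. Under (IM) any $a<1$ will do, and under (LT) any $a<r$, with $C$ depending on $a$.
\end{lemma}

Note that (\ref{eq:mom}) implies
\begin{equation}\label{eq:sum}
\sum_{|S|=B}\exp\Big(s_0\sum_{v\in S}D'_v\Big)\le\frac{(CN)^B}{B!}\le e^{B(L+C)}.
\end{equation}

\begin{proof}
Suppose $\PP(D\ge x)\ge e^{-(1-\varepsilon)L}$ for a fixed $\varepsilon>0$. The number of degrees that are at least $x$ is binomial with mean at least $Be^{\varepsilon L}$, so $\kappa\ge x$ w.h.p.

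Under (PL) this gives $\kappa\ge e^{L/\alpha}$. For $0\le x\le\kappa$ we have $x(\log\kappa)/\kappa\le\log(x+3)$. Hence $e^{s_0D'_v}\le(D_v+3)^{a\alpha}$. If $\alpha>3$, choose $b+a\alpha<\alpha-3$. Then (\ref{eq:mom}) follows from the law of large numbers.

Under (IM), fix $a<a'<1$, and let $x$ be the least integer with $H(x)\ge aL/a'$. Then $\PP(D\ge x)>e^{-aL/a'}$, so $\kappa\ge x$ and $s_0\le a'H(\kappa)/\kappa\to0$. The monotonicity of $H(k)/k$ gives $s_0\min(k,\kappa)\le a'H(k)+C$ for all $k$. Also
\[
\sum_k(1+k)^3p_ke^{a'H(k)}<\infty,
\]
because $p_k\le e^{-H(k-1)}$, $H(k-1)\ge(1-1/k)H(k)$ for large $k$, and $H(k)/\log k\to\infty$. This proves (\ref{eq:mom}).

Under (LT), (\ref{eq:mom}) is the law of large numbers. The term $S=S^*$ in (\ref{eq:sum}) gives
\begin{equation}\label{eq:Vlight}
V^*\le B(L+C)/a\qquad\text{for every }a<r.
\end{equation}

In all cases $\E D^\gamma<\infty$ for some $\gamma>1$. By H\"older's inequality, $V^*\le CN(B/N)^{1-1/\gamma}$. Since $BL=NLe^{-L}$, we get $U\le Ne^{-cL}$.
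\end{proof}

\subsection{Exploring the Network}

Fix $S$. Think of the message as a fluid that flows from $S$ along the edges at unit speed. A \emph{step} occurs whenever an edge becomes completely covered, and only then do we reveal which two half edges form it. An unpaired half edge of an infected node is \emph{active}. Let $t_j=t_j(S)$ be the time of step $j$, and let $X_j$ be the number of active half edges after it. Thus $X_0=\vol(S)$. If the process stops before step $j$, then $t_j=\infty$.

An edge with one active end is completed at rate one, and an edge with two active ends at rate two. So each active half edge fires at rate one, and is then paired with a uniformly chosen other unpaired half edge. Consequently
\begin{equation}\label{eq:time}
t_{j+1}-t_j=E_j/X_j,
\end{equation}
where the $E_j$ are independent exponentials of mean one, independent of the pairings.

Following \cite{jl,jlw}, generate the pairings as follows. Give every half edge an independent exponential \emph{mark} of mean one. Pair the half edge that fires with the other unpaired half edge of smallest mark. Let $z_j$ be the mark of the $j$th partner, and $z_0=0$. The increments $z_{j+1}-z_j$ are independent exponentials with rates $\ell-2j-1$. If the epidemic stops, we define the later $z_j$ by firing arbitrary unpaired half edges.

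Call a node \emph{hit by $z$} if one of its marks is at most $z$. These events are independent, with probabilities $\pi_v=1-e^{-zD_v}$. As long as the epidemic runs, the infected set after $j$ steps consists of $S$ and the nodes hit by $z_j$. Therefore
\begin{equation}\label{eq:X}
X_j=\vol\big(S\cup\{v\text{ hit by }z_j\}\big)-2j.
\end{equation}
The marks are constructed separately for each $S$. Our conclusions concern only the epidemic itself, so their failure probabilities can be added over $S$.

Let $Y(z)$ and $Y'(z)$ be the sums of $D_v$ and of $D_v'$ over the nodes hit by $z$. The function $m(z)=\E Y(z)$ is increasing and concave, with $m(0)=0$. By independence,
\[
\log\E e^{s(Y'(z)-\E Y'(z))}\le\sum_v\pi_v\big(e^{|s|D_v'}-1-|s|D_v'\big).
\]
Now use $\pi_v\le zD_v$, (\ref{eq:mom}) and $e^x-1-x\le x^{1+b}e^x$ for $x\ge0$. When $\lambda=\infty$, use instead $e^x-1-x\le x^2$ for $0\le x\le1$. We obtain
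\begin{equation}\label{eq:mgf}
\log\E e^{s(Y'(z)-\E Y'(z))}\le\begin{cases}CNz|s|^{1+b}&\text{if }\lambda<\infty,\ |s|\le s_0,\\ s^2\kappa\,m(z)&\text{if }\lambda=\infty,\ |s|\le1/\kappa.\end{cases}
\end{equation}
The same bound holds if the sum defining $Y'$ is restricted to a fixed set of nodes.

\subsection{The Mean Profile}

For real $j\in[0,\ell/2)$, put $\theta=\sqrt{1-2j/\ell}$, $\bar z_j=-\log\theta$ and
\[
\bar X(j)=m(\bar z_j)-2j=\ell\theta\big(\theta-f_N(\theta)\big).
\]
With $j_y=\ell(1-\theta_y^2)/2$, a change of variables in (\ref{eq:calT}) gives
\begin{equation}\label{eq:calT2}
\mathcal T(y,V)=\int_0^{j_y}\frac{dj}{V+\bar X(j)}.
\end{equation}
Since $f_N$ is convex and $f_N(1)=1$, the ratio $(\theta-f_N(\theta))/(1-\theta)$ is non-decreasing in $\theta$. It converges pointwise to the same ratio for $f$, which is positive at $\theta_y$. Hence
\begin{equation}\label{eq:prof}
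\bar X(j)\ge cj\quad\text{and}\quad 2j\le m(\bar z_j)\le C\bar X(j)\qquad(0\le j\le j_y).
\end{equation}
If $\lambda<\infty$, the ratio is at most $\lambda_N=f_N'(1)-1\to\lambda$, and the same monotonicity gives
\begin{equation}\label{eq:lin}
\bar X(j)=(\lambda+o(1))j\qquad\text{uniformly for }j=o(N).
\end{equation}

\section{After the Initial Phase, All Seed Sets Behave Alike}

\begin{lemma}\label{lem:bulk}
Fix $y\in(0,\zeta)$ and $\varepsilon\in(0,1)$. Let $\mathcal S$ be one of the following families:

(a) all sets of $B$ nodes;

(b) under (LT), a single degree-based set $S$ with $|S|=o(N)$ and $\vol(S)\to\infty$. In this case we redefine $U=\vol(S)$.

\noindent If $A$ is a sufficiently large constant, then w.h.p.\ every $S\in\mathcal S$ satisfies either $t_{AU}(S)=T_S(y)=\infty$ or
\[
\Big|T_S(y)-t_{AU}(S)-\int_{AU}^{j_y}\frac{dj}{\bar X(j)}\Big|\le\varepsilon.
\]
\end{lemma}

\begin{proof}
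By (\ref{eq:prof}) we can fix $0<y_-<y<y_+<\zeta$ so that the integral of $1/\bar X$ between $j_{y_-}$ and $j_{y_+}$ is at most $\varepsilon/4$. Fix $S\in\mathcal S$. If $t_{AU}=\infty$, only $o(N)$ nodes are ever infected, so $T_S(y)=\infty$.

Consider $AU\le j\le j_{y_+}$. Put $\Lambda_j=4BL$ in case (a) and $\Lambda_j=\sqrt j$ in case (b). In both cases $\Lambda_j/j\le C(U/j)^{1/2}$. Put $b'=b/(2+2b)$, with $b=1$ if $\lambda=\infty$. None of the constants below depends on $A$.

\emph{Active half edges.} By (\ref{eq:bern}), except with probability $2e^{-\Lambda_j}$, the mark $z_j$ lies between $z^\pm=(1\pm\eta_j)\bar z_j$, where
\[
\eta_j=C\sqrt{\Lambda_j/j}\le C(U/j)^{1/4}.
\]
By concavity, $|m(z^\pm)-m(\bar z_j)|\le\eta_jm(\bar z_j)$. We next apply Markov's inequality and (\ref{eq:mgf}) at $z^+$ and $z^-$.

If $\lambda<\infty$, take $|s|=\min\{s_0,(\Lambda_j/j)^{1/(1+b)}\}$. Except with probability $4e^{-\Lambda_j}$,
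\[
|Y'(z^\pm)-\E Y'(z^\pm)|\le\frac{\Lambda_j}{|s|}+Cj|s|^b\le\frac{\Lambda_j}{s_0}+Cj\Big(\frac{\Lambda_j}j\Big)^{b/(1+b)}\le Cj\Big(\frac Uj\Big)^{b'}.
\]
Here we used $\Lambda_j/s_0\le CU$ in case (a), and $\Lambda_j/s_0\le C\sqrt j$ in case (b).

If $\lambda=\infty$, write $m=m(\bar z_j)$ and take $|s|=\sqrt{\Lambda_j/(\kappa m)}$. Since $\kappa\Lambda_j\le4U$ and $m\ge2AU$, we have $|s|\le1/\kappa$. With the same exceptional probability, the deviation is at most $3\sqrt{\kappa\Lambda_jm}\le Cm(U/j)^{1/2}$.

The quantities $Y-Y'$, $\E(Y-Y')$ and $\vol(S)$ all lie in $[0,CU]$, and $Y$ is monotone. So (\ref{eq:X}) and (\ref{eq:prof}) give
\begin{equation}\label{eq:track}
|X_j-\bar X(j)|\le\delta_j\bar X(j),\qquad\delta_j=C(U/j)^{b'}.
\end{equation}
For large $A$ we have $\delta_j\le1/2$. Thus an epidemic that reaches step $AU$ continues to step $j_{y_+}$.

\emph{Elapsed time.} Let $n$ be $j_{y_-}$ or $j_{y_+}$. By (\ref{eq:time}) and (\ref{eq:track}), $t_n-t_{AU}$ lies between the two sums
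\[
\sum_{AU\le j<n}\frac{E_j}{(1\pm\delta_j)\bar X(j)}.
\]
Their weights are at most $C/j$. By (\ref{eq:bern}), each sum is within $\varepsilon/4$ of its mean, except with probability $2e^{-c\varepsilon^2AU}$. By concavity of $m$ and (\ref{eq:prof}), $\bar X$ changes by a factor $1+O(1/j)$ on $[j,j+1]$. So each mean differs from $\int_{AU}^ndj/\bar X(j)$ by at most
\[
C\sum_{j\ge AU}\big(\delta_j/j+1/j^2\big)\le CA^{-b'}.
\]

\emph{Infected nodes.} The number of nodes hit by $z$ is a sum of independent indicators with mean $N(1-G(e^{-z}))+o(N)$. At $j=j_{y_\pm}$ we have $\eta_j\to0$. By Hoeffding's inequality and $|S|=o(N)$, we get $t_{j_{y_-}}\le T_S(y)\le t_{j_{y_+}}$, except with a further probability exponentially small in $N$.

These bounds give the claim for $S$ when $A$ is large. In case (a), the total failure probability is at most $C\ell e^{-4BL}e^{B(L+1)}\to0$. In case (b), it is at most $C\sum_{j\ge U}e^{-\sqrt j}+o(1)\to0$.
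\end{proof}

If $V\le CU$, then (\ref{eq:prof}) shows that replacing $\bar X$ by $V+\bar X$ changes the integral in the lemma by $O(1/A)$. By (\ref{eq:calT2}), for large $A$ we have, w.h.p.\ and for all $S\in\mathcal S$,
\begin{equation}\label{eq:reduce}
T_S(y)=\mathcal T(y,V)+t_{AU}(S)-\int_0^{AU}\frac{dj}{V+\bar X(j)}+e_S,\qquad|e_S|\le2\varepsilon.
\end{equation}
If $\lambda<\infty$ and $V=vU$ for a constant $v>0$, then by (\ref{eq:lin})
\begin{equation}\label{eq:init}
\int_0^{AU}\frac{dj}{V+\bar X(j)}\longrightarrow\frac1\lambda\log\Big(1+\frac{\lambda A}v\Big).
\end{equation}
It remains to study $t_{AU}$ for fixed $A$.

\section{Proof of Theorem \ref{thm:heavy}: Heavy Tails}\label{app:heavy}

In the next three lemmas $A$ is fixed. Constants $c,C$ may depend on $A$ and $\varepsilon$, but the constants hidden in $O(\varepsilon)$ depend only on the degree distribution. For $\lambda<\infty$ put $R_A=\lambda^{-1}\log(1+\lambda A)$.

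\begin{lemma}\label{lem:one}
Let $\lambda<\infty$. Let $S=S^*$ in a heavy case, or let $S$ be as in Lemma \ref{lem:bulk}(b). Then $t_{AU}(S)=R_A+o_P(1)$.
\end{lemma}

\begin{proof}
Here $\vol(S)=U$, and $D_v=D'_v$ for $v\notin S$. Fix $u>0$, and let $W$ be the volume of the nodes outside $S$ that are hit by $uU/\ell$. We have $\sum_vD_v^2/\ell\to\lambda+2$, and the squared degrees are uniformly integrable. Hence $\E W=(\lambda+2+o(1))uU$.

Take $s=\min(s_0,U^{-1/2})$. Then $s\to0$ and $sU\to\infty$, because $s_0U\ge aBL$ in the heavy cases. By (\ref{eq:mgf}),
\[
\PP(|W-\E W|>\varepsilon U)\le2\exp\big(-sU(\varepsilon-Cs^b)\big)\to0.
\]
Also $z_{uU}=(1+o_P(1))uU/\ell$. Apply these facts on a fine finite grid of values of $u$ and use monotonicity. Then (\ref{eq:X}) gives $X_j=U+\lambda j+o_P(1)U$, uniformly for $j\le AU$. Finally, $\sum_{j<AU}E_j/(U+\lambda j)$ has mean tending to $R_A$ and variance $O(1/U)$.
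\end{proof}

\begin{lemma}\label{lem:all}
In the heavy cases with $\lambda<\infty$, $\min_{|S|=B}t_{AU}(S)\ge R_A-o_P(1)$.
\end{lemma}

\begin{proof}
Here $U=V^*$ and $BL=o(U)$. So events of probability $e^{-cU}$ can be excluded for all $S$ at once. Fix a small $\varepsilon>0$. We show that, with probability at least $1-\varepsilon-o(1)$, every $S$ satisfies
\begin{equation}\label{eq:goal}
X_j\le(1+O(\varepsilon))U+\lambda j\qquad\text{for all }j\le AU\text{ with }t_j\le R_A.
\end{equation}
This suffices. If $t_{AU}(S)\le R_A$, then (\ref{eq:time}), (\ref{eq:goal}) and (\ref{eq:bern}) give $t_{AU}(S)\ge R_A-O(\varepsilon)$, outside an event of probability $e^{-cU}$.

For $j\le AU$, let $u$ be the least positive multiple of $\varepsilon$ with $j\le uU$, and put $z=(u+\varepsilon)U/\ell$. Only a bounded number of values of $z$ occur. By (\ref{eq:bern}), except with probability $e^{-cU}$, we have $z_j\le z$ for all these $j$. Moreover
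\begin{equation}\label{eq:drift}
m(z)-2j\le z\sum_vD_v^2-2j\le\lambda j+O(\varepsilon)U.
\end{equation}

\emph{Case (IM).} Take $a=1-\varepsilon$ and $s=s_0\to0$. By (\ref{eq:sum}), (\ref{eq:mgf}) and Markov's inequality,
\begin{multline*}
\sum_{|S|=B}\PP\Big(\sum_{v\in S}D'_v+Y'(z)-\E Y'(z)>\frac{(1+\varepsilon)BL}s+\varepsilon U\Big)\\
\le\exp\big(CB-\varepsilon BL-\varepsilon sU+CUs^{1+b}\big)\to0.
\end{multline*}
By (\ref{eq:X}),
\[
X_j\le V^*-B\kappa+\sum_{v\in S}D'_v+Y'(z)-2j.
\]
Since $BL/s=B\kappa/(1-\varepsilon)$ and $B\kappa\le U$, these bounds and (\ref{eq:drift}) give (\ref{eq:goal}).

\emph{Case (PL) with $\alpha>3$.} Let $Q$ be the set of the $KB$ nodes of highest degree, which we call hubs, and let $\kappa'$ be their smallest degree. We choose the constant $K$ so that $\kappa'\le\varepsilon\kappa$ with probability at least $1-\varepsilon$. To see that this is possible, put $w=(N/B)^{1/(\alpha-1)}$. The number of degrees above $xw$ is binomial with mean of order $x^{1-\alpha}B$. For small $x$, Chebyshev's inequality gives $\kappa>xw$ with probability at least $1-\varepsilon/2$. For large $K$, Markov's inequality then gives $\kappa'\le\varepsilon xw$ with probability at least $1-\varepsilon/2$. We work on the event $\kappa'\le\varepsilon\kappa$.

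The seeds outside $Q$ have volume at most $B\kappa'\le\varepsilon U$. Let $Y''(z)$ be the volume of the nodes outside $Q$ that are hit by $z$. Apply Lemma \ref{lem:deg} and (\ref{eq:mgf}) with budget $KB$, and take $s=a(L-\log K)/\kappa'\to0$. Except with probability $e^{-2BL}$,
\[
Y''(z)\le m(z)+2BL/s+\varepsilon U\le m(z)+O(\varepsilon)U.
\]
This exceptional probability can be summed over $S$. By (\ref{eq:drift}), it remains to show that, w.h.p.\ and for every $S$, the hubs within distance $R_A$ of $S$ have volume at most $(1+\varepsilon)U$.

Call a hub \emph{crowded} if another hub lies within distance $2R_A$ of it. The expected number of self-avoiding paths with $n\le\ell/2$ edges between distinct nodes $v,v'$ is at most
\[
\frac{D_vD_{v'}\big(\sum_iD_i^2\big)^{n-1}}{\prod_{i=0}^{n-1}(\ell-2i-1)}\le\frac{C^nD_vD_{v'}}\ell,
\]
because the denominator is at least $\prod_{i<n}(\ell/2-i)\ge(\ell/2e)^n$. Such a path has length at most $2R_A$ with probability at most $(2R_A)^n/n!$. Summing over $n$, the expected volume of the crowded hubs is at most
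\[
\frac C\ell\vol(Q)\sum_{v\in Q}D_v^2=o(U).
\]
Here we used $\vol(Q)\le KU$ and $|Q|=o(N)$.

By the triangle inequality, each seed is within distance $R_A$ of at most one hub that is not crowded. So any $S$ reaches at most $B$ such hubs by time $R_A$, and their volume is at most $V^*=U$. This proves (\ref{eq:goal}).
\end{proof}

\begin{lemma}\label{lem:inf}
If $\lambda=\infty$, then $t_{AU}(S^*)=o_P(1)$ and $\int_0^{AU}dj/(V^*+\bar X(j))\to0$.
\end{lemma}

\begin{proof}
Put $M=e^{\sqrt L}$ and $\hat D_v=\min(D_v,M)$. Since $\alpha\le3$, we have $\E\min(D,M)^2\ge c\log M$. As $M^4=o(N)$, Chebyshev's inequality gives $\sum_v\hat D_v^2\ge cN\sqrt L$ w.h.p.

Let $V^*/L\le j\le AU$ and $z=j/(2\ell)$. By Lemma \ref{lem:deg}(a), $zM\le1$, so $\pi_v\ge z\hat D_v/2$. The sum of $\hat D_v$ over the nodes hit by $z$ therefore has mean at least $cj\sqrt L$. Its terms are independent and at most $M$. By Chernoff's bound it is at least half its mean, except with probability $e^{-cj/M}$. Also $z_j\ge z$ except with probability $2e^{-cj}$. These probabilities have a sum tending to zero, because $V^*\ge e^{L/\alpha}$.

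Thus w.h.p.\ $X_j\ge cj\sqrt L$ throughout this range. The bound on the mean also gives $\bar X(j)\ge cj\sqrt L$ there. For $j<V^*/L$ we have $X_j\ge V^*-2j\ge V^*/2$. Hence both the integral and $\sum_{j<AU}1/X_j$ are at most
\[
\frac CL+\frac{C\log(AL^2)}{\sqrt L}\longrightarrow0.
\]
The last sum is the conditional mean of $t_{AU}$ given the pairings, so Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Use (\ref{eq:reduce}) with $V=V^*$. If $\lambda<\infty$, apply (\ref{eq:init}) and Lemmas \ref{lem:one} and \ref{lem:all}. If $\lambda=\infty$, apply Lemma \ref{lem:inf} and $t_{AU}(S)\ge0$. In both cases, w.h.p.,
\[
\mathcal T(y,V^*)-3\varepsilon\le\Topt(y)\le T_{S^*}(y)\le\mathcal T(y,V^*)+3\varepsilon.
\]
This proves the second assertion.

For (\ref{eq:main}) we use a standard consequence of local convergence \cite[Ch.~4]{hofstad}. The fraction of nodes in components with more than $n$ nodes converges in probability to a constant, and this constant decreases to $\zeta$ as $n\to\infty$. A seed set reaches at most $nB=o(N)$ nodes in the other components. So w.h.p.\ no seed set ever informs more than $(\zeta+\varepsilon)N$ nodes.

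By (\ref{eq:calT2}) and $V^*+\bar X\le2\ell$, the difference $\mathcal T(y,V^*)-\mathcal T(y-\varepsilon,V^*)$ is bounded away from zero. Therefore w.h.p.\ $T_{S^*}(y-\varepsilon)<\Topt(y)$ for each of the finitely many multiples $y$ of $\varepsilon$ in $(\varepsilon,\zeta)$. Whenever any seed set has reached such a fraction $y$, the set $S^*$ has reached $y-\varepsilon$. So the left side of (\ref{eq:main}) is at most $3\varepsilon$ w.h.p.
\end{proof}

\section{Proof of Theorem \ref{thm:light}: Light Tails}\label{app:light}

\subsection{The Constants}

We have $\psi(h)>\lambda h$ for $h>0$, and $\psi(h)=\lambda h+O(h^2)$ near zero. Since $\lambda>0$, there is a degree $d\ge3$ with $p_d>0$, and so $\psi(h)\ge q_{d-1}e^h-1$. Thus the integral in (\ref{eq:sstar}) is finite, even if $r=\infty$. The expression under the limit has logarithmic derivative $1/\sigma-\lambda/\psi(\sigma)$. This is positive, and bounded near zero. Hence the limit exists and $0<s_*<r$.

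For $s>0$ define
\[
\tau(s)=\int_0^r\frac{dh}{e^s(1+\psi(h))-1}.
\]
This function is finite, continuous and strictly decreasing. Fix a small $\sigma$ and let $s\downarrow0$. On $[0,\sigma]$ the denominator is at least $s+\lambda h$ and equals $s+\lambda h+O((s+h)^2)$. This interval contributes $\lambda^{-1}\log(1+\lambda\sigma/s)+O(\sigma)$, and the rest tends to $\int_\sigma^rdh/\psi(h)$. Letting $\sigma\downarrow0$, we obtain
\begin{equation}\label{eq:tau}
\tau(s)=\frac1\lambda\log\frac{\lambda s_*}s+o(1)\qquad(s\downarrow0).
\end{equation}

Next let $1\le V=o(N)$, and write $u=1-\theta$ and $v=V/\ell$. The empirical third moment of the degrees is bounded, so $\theta-f_N(\theta)=\lambda_Nu+O(u^2)$. Subtract $1/(\lambda_Nu+v)$ from the integrand in (\ref{eq:calT}). The difference has numerator $O(u^2+uv)$ and denominator at least $c(u+v)^2$, so it is bounded. It converges pointwise to the integrand in the definition of $c_y$. Therefore
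\begin{equation}\label{eq:log}
\mathcal T(y,V)=\frac1{\lambda_N}\log\frac NV+c_y+o(1).
\end{equation}
Since $\lambda_N-\lambda=O_P(N^{-1/2})$, we may replace $\lambda_N$ by $\lambda$. Part (ii) now follows from (\ref{eq:reduce}), (\ref{eq:init}) and Lemma \ref{lem:one}, with $V=\vol(S)$.

\subsection{The Fastest Start}

\begin{lemma}\label{lem:fast}
Under (LT), for every fixed $A>0$, $\min_{|S|=B}t_{ABL}(S)=\tau(1/A)+o_P(1)$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $0<R<\tau(1/A)$. Choose $1/A<s<s'$ with $R<\tau(s')$. Let $h(t)$ solve
\[
\dot h=e^{s'}(1+\psi(h))-1,\qquad h(0)=0.
\]
Then $h(R)<r$. Fix $S$. Let $J(t)$ be the number of steps by time $t$, and $X(t)$ the number of active half edges.

A step changes $X$ by $D_v-2$ if it infects $v$, and by $-2$ otherwise. In each of the first $ABL$ steps, this change $\Delta X$ satisfies
\[
\E\big[e^{h\Delta X}\mid\text{past}\big]\le e^{-2h}\Big(1+\frac{\sum_vD_v(e^{hD_v}-1)}{\ell-2ABL-1}\Big).
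\]
The right side tends to $1+\psi(h)$, uniformly on $[0,h(R)]$. For large $N$ it is at most $e^{s'-s}(1+\psi(h))$. Steps occur at rate $X(t)$, so
\[
\exp\big(sJ(t)+h(R-t)X(t)\big),
\]
stopped at $\min(R,t_{ABL})$, is a supermartingale. It follows that
\[
\PP(t_{ABL}(S)\le R)\le e^{h(R)\vol(S)-sABL}.
\]
By (\ref{eq:sum}) with $a=h(R)$, the sum over $S$ is at most $e^{B(L+C)-sABL}$. This tends to zero because $sA>1$.

\emph{Upper bound.} Fix $0<s<s'<1/A$, $R>\tau(s)$ and $\eta\in(0,1)$. It suffices to find, w.h.p., a set with $t_{ABL}\le R+\eta$. We first build one fast neighborhood in a branching process, and then find $B$ disjoint copies in the network.

A \emph{branch} starts with one edge. The far end of each edge has $k$ further edges with probability $q_k$, independently, and all edges have independent exponential lengths. Let $\tilde J(t)$ count the edges whose far end is within distance $t$ of the start.

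We claim that $\E e^{s\tilde J(R)}=\infty$. Otherwise $\phi(t)=\E e^{s\tilde J(t)}$ is finite and non-decreasing on $[0,R]$. Conditioning on the first edge gives
\[
\phi(t)=e^{-t}+\int_0^te^{-(t-x)}e^sf(\phi(x))\,dx.
\]
So on $[0,R)$ the function $f(\phi)$ is finite and continuous. Then $h=\log\phi$ stays in $[0,r]$ and solves $\dot h=e^s(1+\psi(h))-1$ with $h(0)=0$. This forces $R\le\tau(s)$, a contradiction.

By the claim, there are arbitrarily large integers $n$ with $\PP(\tilde J(R)\ge n)\ge2e^{-s'n}$. This event depends only on the first $n$ generations. Call a branch \emph{good} if the event occurs and all degrees in these generations are at most $M$. For a large constant $M=M(n)\ge d$, a branch is good with probability at least $e^{-s'n}$.

Put $w=\lceil AL/n\rceil$, and let $g$ be the least integer with $(d-1)^g\ge w$. Call a branch \emph{fast} if the following hold:
\begin{enumerate}
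\item All nodes in its first $g$ generations have degree $d$.
\item For $0\le i<g$, all edges in generation $g-i$ have length at most $\eta2^{-i-1}$.
\item The first $w$ of the $(d-1)^g$ branches leaving generation $g$ are good.
\end{enumerate}
A fast branch has at least $wn\ge AL$ edges completely within distance $R+\eta$ of its start.

Generation $g-i$ has at most $w2^{-i}$ edges. So conditions 1) and 2) hold with probability at least
\[
\prod_{i\ge0}\big(q_{d-1}\eta2^{-i-2}\big)^{w2^{-i}}=e^{-C_1w},
\]
where $C_1$ does not depend on $n$. Choose $n$ large and $\varepsilon>0$ small, so that $A(s'+C_1/n)<1-3\varepsilon$. For large $N$, a branch is then fast with probability at least
\[
e^{-w(C_1+s'n)}\ge e^{-(1-3\varepsilon)L}.
\]
Testing whether a branch is fast requires inspecting $O(L)$ edges.

In the network, run $\lceil Be^{(1-\varepsilon)L}\rceil$ such tests one after another, revealing edges and lengths as needed. Start each test at a half edge of an untouched node of degree $d$. Declare it failed if it meets a node touched before. In total, $O(LNe^{-\varepsilon L})=o(N)$ nodes are touched.

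For every $k\le M$, each pairing therefore leads to an untouched node of degree $k$ with conditional probability at least $(1-o(1))q_{k-1}$. Given the past, each test succeeds with probability at least
\[
(1-o(1))^{O(L)}e^{-(1-3\varepsilon)L}\ge e^{-(1-2\varepsilon)L}.
\]
The number of successes dominates a binomial variable with mean at least $Be^{\varepsilon L}$, so it is at least $B$ w.h.p. Successful tests use disjoint edges. Seeding $B$ of their starting nodes covers at least $ABL$ edges by time $R+\eta$.
\end{proof}

\subsection{Parts (i) and (iii)}

Use (\ref{eq:reduce}) with $U=BL$ and $V=BL/s_*$, and minimize over $S$. By (\ref{eq:init}) and Lemma \ref{lem:fast}, w.h.p.,
\[
\big|\Topt(y)-\mathcal T(y,BL/s_*)\big|\le\Big|\tau(1/A)-\frac1\lambda\log(1+\lambda s_*A)\Big|+3\varepsilon.
\]
By (\ref{eq:tau}), the first term on the right tends to zero as $A\to\infty$. Together with (\ref{eq:log}), this proves (i).

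For (iii), fix $s\in(s_*,r)$. By (\ref{eq:Vlight}), $\vol(S_0)\le BL/s$ w.h.p. Add nodes of degree $d$ to $S_0$ until its volume is $BL/s+O(1)$. This can only speed up the epidemic. So (ii) gives, for every $y'\in(0,\zeta)$,
\[
T_{S_0}(y')\ge\frac1\lambda\log\frac{sN}{BL}+c_{y'}-o_P(1).
\]
Since $c_y$ is continuous, we can choose $y'<y$ in $(0,\zeta)$ with $c_y-c_{y'}<\lambda^{-1}\log(s/s_*)$. Let $T_N$ be the midpoint between the deterministic part of this bound and that of (i). Then w.h.p.\ $\Topt(y)<T_N<T_{S_0}(y')$, which proves (iii) with $\delta=y-y'$. If $r=\infty$, we may first choose any $y'<y$ in $(0,\zeta)$ and then take $s$ large. \hfill$\square$

\section{Proof of Theorem \ref{thm:er}: Poisson Degrees}\label{app:er}

(i) We have $\log p_k=-(1+o(1))k\log k$. The first observation in the proof of Lemma \ref{lem:deg} gives $\kappa\ge(1-o(1))L/\log L$ w.h.p. For the converse bound, take $e^s=L/\log L$, so that $\E e^{sD}=e^{o(L)}$. By the inequalities of Jensen and Markov, w.h.p.,
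\[
e^{sV^*/B}\le\frac1B\sum_ve^{sD_v}\le e^{L+o(L)}.
\]
Hence $V^*=(1+o_P(1))BL/\log L$. The same formula with budget $\lceil B(\log L)/s_*\rceil=o(N)$ gives the volume $(1+o_P(1))BL/s_*$. Both assertions now follow from Theorem \ref{thm:light}(i) and (ii).

(ii) Fix a large integer $M$, and put $k_1=\lfloor L/(2\log L)\rfloor$. W.h.p.\ there are $Be^{L/2+o(L)}$ nodes of degree $k_1$. Make $\lceil Be^{L/3}\rceil$ trials. In each, take an untouched node of degree $k_1$ and inspect all its edges. The trial succeeds if they lead to distinct untouched nodes of degree $M+1$.

Only $O(BLe^{L/3})$ nodes and edges are touched. This is at most $Ne^{-L/2}$, and untouched nodes of degree $k_1$ never run out. Given the past, a trial succeeds with probability at least $(q_M/2)^{k_1}=e^{-o(L)}$. So w.h.p.\ at least $B$ trials succeed. Let $S$ consist of the first $B$ successful nodes.

Let $S'$ be the set of their neighbors that are joined to them by an edge of length at most $1$. Then $S'\subseteq I_1(S)$ and $|S'|=(1-e^{-1}+o_P(1))Bk_1$. Delete all inspected edges. The remaining half edges are still uniformly paired. Each node of $S'$ keeps $M$ of them, apart from those used by later trials. The trials make $o(N)$ pairings, so the expected total loss is $o(Bk_1)$. Thus $S'$ has remaining volume at least $MBk_1/2$ w.h.p.

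We apply Lemmas \ref{lem:bulk}(b) and \ref{lem:one} and formula (\ref{eq:log}) to $S'$ in the remaining network. Their proofs use only the convergence of the empirical degree distribution and the bound (\ref{eq:mom}), and both survive the deletion. At most $Ne^{-L/2}$ degrees have changed. By the Cauchy--Schwarz inequality and the bounded fourth moment, $\lambda_N$ changes by $O(e^{-L/4})$. The logarithm in (\ref{eq:log}) is at most $L$, so this change contributes $o(1)$.

Deleting edges cannot speed up the epidemic. Therefore
\[
T_S(y)\le1+\frac1\lambda\log\frac{2N}{MBk_1}+c_y+o_P(1)=T_{S^*}(y)+1-\frac1\lambda\log\frac M4+o_P(1).
\]
It remains to choose $M>4e^{\lambda(\Delta+1)}$. \hfill$\square$

\end{document}
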